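\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newtheorem{question}{Open Question}
\newtheorem{proposition}{Proposition}
\title{Factor two FPT approximation of hypertree width parameters for hypergraphs of bounded rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an algorithm that receives a hypergraph $H$ of rank at most $r$ and a rational $k\geq 1$. It either builds a tree decomposition of generalized hypertree width at most $2k-1$ or correctly reports that the generalized hypertree width of $H$ exceeds $k$. The same holds for fractional hypertree width. The runtime is linear for fixed $k$ and $r$. This lowers the ratio of Razgon's FPT approximation from $4$ to the value $2$ that he conjectured.

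We also prove that an algorithm with ratio $2-\varepsilon$ for either width, FPT in $k$ and $r$, would decide satisfiability of fan-in two circuits with $N$ inputs and depth $N^{1/5}$ in time $O(2^{\delta N})$ for every $\delta>0$. Thus the ratio $2$ is optimal unless such satisfiability algorithms exist. In particular, it is optimal under NC-SETH.

\emph{Keywords: FPT algorithms, approximation, hypertree width, bounded rank.}
\end{abstract}

\section{Introduction}

Generalized hypertree width (\textsc{ghw}) and fractional hypertree width (\textsc{fhw}) measure a bag of a tree decomposition by the cost of covering it with hyperedges. Given a decomposition of bounded width, conjunctive queries and constraint satisfaction problems can be solved in polynomial time. Finding an optimal decomposition is \textsc{np}-hard already for width $2$. For hypergraphs of bounded rank it takes polynomial time for each fixed width $k$, but the degree of the polynomial depends on $k$ \cite{GLPR}.

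Razgon \cite{Razgon} gave the first constant ratio algorithms that are fixed-parameter tractable (\textsc{fpt}) in $k$ and the rank $r$. They produce width $4k$ for \textsc{ghw} and $4k+1$ for \textsc{fhw}. He conjectured that ratio $2$ is attainable with the same parameters. Kenig \cite{Kenig} recently improved the fractional bound to $4k$ and the parameter dependence to $2^{O((kr)^2\log(kr+2))}$. Lanzinger, Razgon and Unterberger \cite{LRU} compute both widths exactly when the maximum degree is a third parameter. The \textsc{fpt} algorithm of \cite{LR} and the polynomial time algorithms of \cite{KLSSX} cover wider classes, with ratios that grow with $k$. The bound $3k+1$ for \textsc{ghw} that follows from \cite{AGG} holds for all hypergraphs, but the algorithm behind it is not \textsc{fpt}.

In this paper we attain the conjectured ratio, with no restriction on degrees.

\begin{theorem}\label{main}
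There are a computable function $g$ and an algorithm that, given a hypergraph $H$ of rank at most $r$ and a rational $k\geq 1$, returns a tree decomposition of $H$ of \textsc{ghw} at most $2k-1$ or `NO'. In the latter case $ghw(H)>k$. The runtime is $g(\lceil k\rceil,r)\cdot(|V(H)|+|E(H)|)$, counting arithmetic on $k$ at unit cost. The same statement holds for \textsc{fhw}.
\end{theorem}

Our second result is a matching conditional lower bound. Call a Boolean circuit with $N$ inputs \emph{shallow} if it has one output, AND, OR and NOT gates of fan-in at most two, and depth at most $N^{1/5}$.

\begin{theorem}\label{lower}
Suppose that for some $\varepsilon>0$ there is an algorithm, \textsc{fpt} in $k$ and the rank of $H$, that distinguishes $ghw(H)\leq k$ from $fhw(H)>(2-\varepsilon)k$. Then for every $\delta>0$, satisfiability of shallow circuits can be decided in time $O(2^{\delta N})$.
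\end{theorem}

Since $fhw(H)\leq ghw(H)$, this applies to both widths. The conclusion would refute NC-SETH \cite{AHVW}, the hypothesis that satisfiability of circuits of polylogarithmic depth cannot be decided in time $O(2^{(1-\delta)N})$ for any $\delta>0$. We do not use the Exponential Time Hypothesis, whose refutation has been reported (see \cite{ETH}); we know of no extension of that refutation to shallow circuits. We do not obtain the lower bound from $\mathrm{FPT}\neq\mathrm{W}[1]$.

The algorithm does not compute balanced separators. We prove that, at the price of raising the width from $k$ to $2k-1$, a decomposition can be made \emph{tame}: across any small separator of $H$, the pairs of vertices that share a bag have a small vertex cover. Tame decompositions can be searched for in Monadic Second Order logic (\textsc{mso}). The plan of rearranging an optimal decomposition until \textsc{mso} can describe it is due to Boja\'nczyk and Pilipczuk \cite{BP16,BP22}, and it was carried over to hypergraphs in \cite{LRU}. The rearrangement in \cite{LRU} preserves the width but needs bounded degree. Ours opens certain cyclic parts of a decomposition at their cheapest cut, and pays for this cut with a decrease of the width in the recursion. It borrows from the treatment of cutedges in \cite{BP16} and from the use of minima in typical sequences \cite{BK}.

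The lower bound simulates an interactive proof by an alignment problem on words. Interactive proofs were used earlier for hardness of approximation of string problems in \cite{CGLRR}. The standard ingredients of our reduction are credited where they appear.

Section 2 collects the background. Section 3 proves Theorem \ref{main} and Section 4 proves Theorem \ref{lower}. Section 5 states open questions.

\section{Preliminaries}

Hypergraphs have no isolated vertices. The \emph{rank} is the largest size of a hyperedge. For $U\subseteq V(H)$, let $\rho(U)$ be the least number of hyperedges covering $U$. Let $\rho^*(U)$ be the least total weight of a nonnegative weighting of the hyperedges that gives every vertex of $U$ weight at least $1$. Throughout, $f$ is $\rho$ or $\rho^*$, always evaluated in $H$. We use three immediate properties.
\begin{itemize}
\item[(F1)] $f$ is monotone and subadditive, $f(\emptyset)=0$, and $f(U)\geq 1$ for $U\neq\emptyset$.
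\item[(F2)] If no hyperedge meets both $U$ and $U'$, then $f(U\cup U')=f(U)+f(U')$.
\item[(F3)] If $H$ has rank at most $r$, then $|U|\leq r f(U)$.
\end{itemize}

A \emph{tree decomposition} $(T,B)$ of a graph $G$ assigns a bag $B_t\subseteq V(G)$ to each node $t$ of a tree $T$. Every edge lies in a bag, and the nodes whose bags contain a given vertex form a nonempty subtree. We write $B(U)=\bigcup_{t\in U}B_t$. A tree decomposition of $H$ is one of its \emph{Gaifman graph}, in which two vertices are adjacent if they lie in a common hyperedge. Its $f$-width is $\max_t f(B_t)$. The least $\rho$-width and $\rho^*$-width are $ghw(H)$ and $fhw(H)$.

The \emph{fill-in} of a decomposition is the graph obtained by turning every bag into a clique. We use the following standard facts (see \cite{Blair}). Pairwise intersecting subtrees of a tree have a common node; in particular, every clique lies in a bag. The nodes whose bags meet a connected vertex set form a subtree. A fill-in is chordal. A chordal graph has a tree decomposition whose bags are its maximal cliques, and one can be computed in linear time. Gluing two chordal graphs along a common clique gives a chordal graph.

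For a vertex set $C$, $N(C)$ is the set of its neighbours outside $C$, and $N[C]=C\cup N(C)$. Every node of a rooted tree is a descendant of itself. We write $[n]=\{1,\dots,n\}$.

\begin{proposition}[\cite{Bod,FFG}]\label{tools}
For fixed $w$, one can find in linear time a tree decomposition of a given graph with bags of size at most $w$, or decide that none exists. For fixed $w$ and a fixed \textsc{mso} formula, given a structure of treewidth at most $w$, one can find a satisfying assignment of the free variables in linear time, or decide that none exists. All satisfying assignments can be listed in time linear in the input and the output. The algorithms are uniform, with computable dependence on $w$ and the formula.
\end{proposition}

\section{Computation of generalized and fractional hypertree width}

The first subsection states the structural theorem. The second cuts a decomposition into pieces, and the third proves the theorem by rebuilding each piece. The last subsection gives the algorithm.

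\subsection{The framework}

Fix $H$ and $f$. A graph $G$ is \emph{admissible} if $V(G)\subseteq V(H)$ and any two vertices of $G$ that lie in a common hyperedge are adjacent in $G$. Deleting vertices and adding edges preserve admissibility. By (F2), $f$ is additive on disjoint sets with no edge of $G$ between them.

\begin{definition}
A \emph{colouring} of $G$ with \emph{separator} $X\subseteq V(G)$ makes each vertex outside $X$ red or blue, so that no edge joins a red vertex to a blue one. Given a tree decomposition, a set $Y$ \emph{clears} the colouring if no bag contains both a red vertex outside $Y$ and a blue vertex outside $Y$. The decomposition is \emph{$c$-tame} if every colouring, with separator $X$, is cleared by a set of size at most $c|X|$.
\end{definition}

Put $c_0=0$ and $c_j=75j^2(c_{j-1}+1)$.

\begin{theorem}\label{structure}
Let $k\geq 1$ be real. Let $G$ be admissible, with a tree decomposition $(T,B)$ such that $|B_t|\leq j$ and $f(B_t)\leq k$ for all $t$. Then $G$ has a $c_j$-tame tree decomposition in which every bag is contained in $B_t\cup Q$ for some node $t$ and some $Q\subseteq V(H)$ with $f(Q)\leq k-1$.
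\end{theorem}

The set $Q$ may depend on the bag. By (F1), the new decomposition has $f$-width at most $2k-1$.

\subsection{Cutting a decomposition into pieces}

In a rooted tree decomposition, let $A_t$ be the intersection of $B_t$ with the bag of the parent of $t$; for the root, $A_t=\emptyset$. Let $C_t$ be the union of the bags of the descendants of $t$, minus $A_t$. The following normal form rests on known properties of minimal triangulations \cite{BT}. We include a proof.

\begin{lemma}\label{normal}
Let $G$ be a nonempty connected graph with a given tree decomposition. Then $G$ has a rooted tree decomposition, each of whose bags lies in a given bag, with the following properties.
\begin{itemize}
\item[(N1)] Every $C_t$ is nonempty and connected, $N(C_t)=A_t$, and $B_t$ meets $C_t$.
\item[(N2)] If $t$ is not the root and $s$ is a child of $t$, then every component of $G[N[C_t]\setminus C_s]$ meets $A_t$.
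\end{itemize}
\end{lemma}

{\bf Proof.}
Let $G^*$ be an inclusion-minimal chordal graph that contains $G$ and is contained in the given fill-in. Neighbourhoods below are taken in $G$.

Suppose that $C$ is nonempty and connected in $G$, and that $N(C)$ is a clique of $G^*$. The union of $G^*[N[C]]$ and $G^*-C$ is chordal and contains $G$, so it equals $G^*$. Thus no edge of $G^*$ joins $C$ to a vertex outside $N[C]$. In a decomposition of $G^*$ into maximal cliques, the subtree of $C$ and the subtrees of the vertices of $N(C)$ pairwise intersect. Hence some maximal clique $K(C)$ of $G^*$ contains $N(C)$ and meets $C$. Necessarily $K(C)\subseteq N[C]$.

Starting from $C=V(G)$, create a node $t$ with $B_t=K(C)$ and create its children recursively from the components of $G[C\setminus B_t]$. Their neighbourhoods lie in $B_t$, so they are cliques of $G^*$. This gives a tree decomposition with $C_t=C$ that satisfies (N1). Its bags are cliques of $G^*$, so they lie in given bags. For a child $s$ of $t$ we have $A_s\neq B_t$, because $B_t$ is a maximal clique and $B_s\supsetneq A_s$.

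Consider distinct vertices $u\in B_t\cap C_t$ and $v\in B_t$. We claim that they are adjacent in $G$ or both belong to $A_{s'}$ for some child $s'$ of $t$. Otherwise $B_t$ is the only bag containing both. Split $t$ into two adjacent nodes with bags $B_t\setminus\{u\}$ and $B_t\setminus\{v\}$. Attach each old neighbour to one whose bag contains its intersection with $B_t$. The result is a tree decomposition of $G$ whose fill-in is a proper subgraph of $G^*$, a contradiction.

For (N2), put $O=N[C_t]\setminus C_s$ and choose $y\in B_t\setminus A_s$. By the claim, every vertex of $B_t\cap C_t$ is connected to $y$ in $G[O]$, since a child $s'$ with $y\in A_{s'}$ differs from $s$. Either $y\in A_t$, or the claim similarly connects $y$ to the vertices of $A_t$; this set is nonempty because $G$ is connected. Finally, each $C_{s'}$ with $s'\neq s$ a child of $t$ has a neighbour in $B_t\cap C_t$, because $C_t$ is connected.
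$\blacksquare$

\medskip
Fix such a decomposition $(T,B)$, with bags of size at most $j$. The \emph{top} of a subtree $U$ of $T$ is its node closest to the root. Its \emph{exits} are the nodes outside $U$ whose parents are in $U$.

For a nonroot node $b$ and a descendant $t$ of $b$, define
\[
O^b_t=N[C_b]\setminus C_t,\qquad
\mu_b(t)=|A_b\cap A_t|+(\text{number of components of }G[O^b_t]).
\]
If $s$ is a child of $t$, then by (N2) every component of $G[O^b_s]$ contains a component of $G[O^b_t]$. Also $A_b\cap A_s\subseteq A_b\cap A_t$. So neither summand of $\mu_b$ increases as we descend. Since $O^b_b=A_b\neq\emptyset$, the second summand is always positive and $2\leq\mu_b(b)\leq 2j$.

We partition $T$ into subtrees called \emph{blocks}. The root is a block by itself. Each exit $b$ of a block is the top of a new block, which consists of the descendants $t$ of $b$ with $\mu_b(t)\geq 2$. Consequently:
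\begin{equation}\label{exit}
\begin{array}{l}
\text{if $s$ is an exit of a block with nonroot top $b$,}\\
\text{then $A_b\cap A_s=\emptyset$ and $G[O^b_s]$ is connected.}
\end{array}
\end{equation}

Split the block with nonroot top $b$ into \emph{zones}, the maximal subtrees on which $\mu_b$ is constant. Both summands are constant on a zone. We now split each zone $Z$ into \emph{pieces}.
\begin{itemize}
\item If the first summand is positive, all bags of $Z$ have a common vertex. Then $Z$ is one piece.
\item Otherwise the second summand is at least $2$. Each node of $Z$ with no child in $Z$ is a piece by itself. The remaining nodes, if there are any, form one piece, which we call \emph{cyclic}.
\end{itemize}
The root is also a piece. The bags of any piece that is not cyclic have a common vertex. A descending path meets at most $4j$ pieces of each block.

The \emph{torso} $G_U$ of a piece $U$ with top $a$ is obtained from $G[B(U)]$ by turning $A_a$, and $A_s$ for each exit $s$, into cliques. It is admissible if $G$ is, and the bags of $U$ form a tree decomposition of it. Arbitrary tree decompositions of the torsos can be glued into a tree decomposition of $G$ without changing any bag. Indeed, for each exit $s$, join two nodes, one on each side, whose bags contain the clique $A_s$.

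Given a colouring of $G$, call a piece $U$ \emph{mixed} if $B(U)$ contains both colours. Call a node $t$ \emph{marked} if $C_t$ meets the separator $X$. For an unmarked node $t$, the set $N[C_t]\setminus X$ has a single colour, by (N1).

\begin{lemma}\label{few}
There are at most $24j|X|$ mixed pieces, and together they have at most $(24j+2)|X|$ marked exits.
\end{lemma}

{\bf Proof.}
The top of a mixed piece is marked, so we may assume $X\neq\emptyset$. The marked nodes form a subtree containing the root. Call a marked node $t$ \emph{special} if $B_t\cap C_t$ meets $X$ or $t$ has at least two marked children. The sets $B_t\cap C_t$ are disjoint, and those of the leaves of the marked subtree meet $X$. Hence there are at most $2|X|$ special nodes.

Any other marked node $t$ has exactly one marked child $s$, and $X\cap C_t\subseteq C_s$. So the marked nodes split into at most $2|X|$ descending paths, called \emph{threads}, each with only its last node special. If $t$ precedes $t'$ on a thread, then $C_t\setminus C_{t'}$ avoids $X$.

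Let $b',b,b''$ be consecutive block tops on a thread. By (\ref{exit}), or trivially if $b'$ is the root, $A_b$ is disjoint from $A_{b'}$. Hence $A_b\subseteq C_{b'}$ and $O^b_{b''}\subseteq C_{b'}\setminus C_{b''}$. Thus $O^b_{b''}$ avoids $X$. It is connected by (\ref{exit}), so it has a single colour. It contains all bags of the block with top $b$, so this block has no mixed piece.

Among the blocks that a thread meets, only the first, the second and the last can therefore contain mixed pieces. So a thread meets at most $12j$ mixed pieces, which gives the first bound. A marked exit of a mixed piece is either the first node of a thread or the node at which a thread leaves that piece. This gives the second bound.
$\blacksquare$

\subsection{Proof of Theorem \ref{structure}}

We use induction on $j$, for all $k\geq 1$ and all admissible graphs at once. For $j=0$ the graph is empty. Different components of $G$ can be treated separately, so assume that $G$ is nonempty and connected. Replace $(T,B)$ by the decomposition of Lemma \ref{normal} and cut it into pieces.

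\begin{lemma}\label{piece}
The torso of each piece $U$ has a tree decomposition with the following properties.
\begin{enumerate}
\item Every bag lies in $B_t\cup Q$ for some $t\in U$ and some $Q$ with $f(Q)\leq k-1$.
\item Every colouring of the torso, with separator $X'$, is cleared by a set of size at most $c_{j-1}|X'|+j$.
\end{enumerate}
\end{lemma}

{\bf Proof.}
Suppose first that the bags of $U$ have a common vertex $p$. Apply the induction hypothesis to $G_U-p$ with the bags $B_t\setminus\{p\}$. Then add $p$ to every bag and to every clearing set.

Now let $U$ be cyclic, with top $a$. Let $Z$ be its zone and $b$ the top of its block, and write $O_t=O^b_t$. Call the nodes of $Z\setminus U$ \emph{links}. They are exits of $U$, and $A_t\subseteq B(U)$ for all $t\in Z$.

Fix a component $K_a$ of $G[O_a]$. For $t\in Z$, let $K_t$ be the component of $G[O_t]$ that contains it. The number of components is constant on $Z$. So whenever $t'\in Z$ is a descendant of $t\in Z$, each component of $G[O_{t'}]$ contains exactly one component of $G[O_t]$. In particular,
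\begin{equation}\label{persist}
K_{t'}\cap O_t=K_t.
\end{equation}
Put $L_t=A_t\cap K_t$ and $R_t=A_t\setminus K_t$. No edge of $G$ joins these sets. Both are nonempty: $G[O_t]$ has at least two components, and each has a neighbour in $C_t$ because $G[N[C_b]]$ is connected.

Choose $Q$ to minimize $f$ among all the sets $L_t$ and $R_t$ with $t\in Z$. Then
\begin{equation}\label{cheap}
|Q|\leq j,\qquad f(Q)\leq f(L_a)\leq k-f(R_a)\leq k-1.
\end{equation}

Let $D$ be obtained from $G[B(U)]$ by turning the following sets into cliques: $L_t$ and $R_t$, where $t$ is $a$ or a link, and $A_s$, where $s$ is an exit that is not a link. Let $D^+$ be obtained from $D$ by also turning $A_\ell$ into a clique for each link $\ell$. Then $G_U$ is $D^+$ together with all edges between $L_a$ and $R_a$. Call the components of $D$ \emph{segments}.

\begin{claim}\label{bridge}
For a link $\ell$, each segment lies inside $K_\ell$ or is disjoint from it. The same holds for $A_s$, for every exit $s\neq\ell$.
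\end{claim}

{\bf Proof.}
For an exit $s\neq \ell$, the set $N[C_s]$ is a connected subset of $O_\ell$. This proves the second statement. Since $B(U)\subseteq O_\ell$, no edge of $G[B(U)]$ leaves $K_\ell$. Each of $L_\ell,R_\ell,L_a,R_a$ lies inside $K_\ell$ or is disjoint from it, by definition and by (\ref{persist}). So no edge of $D$ leaves $K_\ell$.
$\square$

\begin{claim}\label{drop}
For each segment $S$ and each $t\in U$, we have $|B_t\cap S|\leq j-1$ and $f(B_t\cap S)\leq k-f(Q)$.
\end{claim}

{\bf Proof.}
The node $t$ has a child $s\in Z$, and some descendant $\ell$ of $s$ is a link. By (\ref{persist}), $L_s\subseteq K_\ell$ and $R_s\cap K_\ell=\emptyset$. By Claim \ref{bridge}, one of $L_s,R_s$ is disjoint from $S$; call it $W$. It is a nonempty subset of $B_t$, and no edge of $G$ joins it to $S$. Hence $f(B_t\cap S)\leq k-f(W)\leq k-f(Q)$.
$\square$

\begin{claim}\label{cut}
Every path of $D^+$ from $L_a$ to $R_a$ meets $Q$.
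\end{claim}

{\bf Proof.}
We may assume that only the ends of the path lie in $A_a$. Each of its edges that is not in $G$ lies in $A_s$ for some exit $s$. Replace such an edge by a path through $C_s$. This gives a walk in $G[N[C_b]]$ whose new vertices are outside $B(U)$.

Let $t\in Z$. By (\ref{persist}), the walk starts in $K_t$ and ends in $O_t\setminus K_t$. It can leave $K_t$ only by stepping into $C_t$, so it meets $L_t$. Symmetrically, it meets $R_t$. Both sets lie in $B(U)$, so the original path meets both.
$\square$

\medskip
By Claim \ref{drop} and (\ref{cheap}), the induction hypothesis applies to each $D[S]$, with the bags $B_t\cap S$ for $t\in U$ and with $k-f(Q)\geq 1$ in place of $k$. We obtain a $c_{j-1}$-tame decomposition of $D[S]$. Each of its bags lies in some $B_t\cup Q'$ with $t\in U$ and $f(Q')\leq k-f(Q)-1$.

For each link $\ell$, add a node with bag $A_\ell$. Join it to a node whose bag contains $L_\ell$ and to a node whose bag contains $R_\ell$, in the decompositions of the respective segments. No cycle arises, since by Claim \ref{bridge} this is the only new node that joins a segment inside $K_\ell$ to a segment outside it. Completing the resulting forest to a tree gives a tree decomposition of $D^+$.

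It remains to bring $L_a$ and $R_a$ into one bag. By Claim \ref{cut}, $B(U)\setminus Q$ splits into sets $V_1\supseteq L_a\setminus Q$ and $V_2\supseteq R_a\setminus Q$ with no edge of $D^+$ between them. Take two copies of the decomposition of $D^+$, and restrict the bags of the $i$th copy to $V_i$. Add a node with bag $A_a$. Join it to a node of the first copy containing $L_a\setminus Q$ and to a node of the second copy containing $R_a\setminus Q$. Finally, add $Q$ to every bag. This is a tree decomposition of $G_U$.

Apart from $Q$, each bag lies in a bag constructed for a segment, or in $A_t$ where $t$ is $a$ or a link. In the first case it lies in $B_t\cup Q'\cup Q$, and $f(Q'\cup Q)\leq k-1$. In the second case $A_t$ lies in a bag of $U$, and $f(Q)\leq k-1$. This proves the first property.

A colouring of $G_U$ restricts to a colouring of each $D[S]$, and the cliques $A_t$ just mentioned do not contain both colours. So the colouring is cleared by $Q$ together with clearing sets for the segments. The segments are disjoint, so this set has size at most $j+c_{j-1}|X'|$.
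$\blacksquare$

\medskip
Glue the decompositions of Lemma \ref{piece}. The bags have the required form, and it remains to check tameness. Take a colouring of $G$ with separator $X$. Only bags coming from mixed pieces can contain both colours. For a mixed piece $U$ with top $a$, put
\[
X_U=(X\cap B(U))\cup A_a\cup\bigcup\{A_s: s\text{ is a marked exit of }U\}.
\]
For an unmarked exit $s$, the set $A_s\setminus X$ has a single colour. So the given colours define a colouring of $G_U$ with separator $X_U$. Let $Y_U$ clear it, as in Lemma \ref{piece}. The sets $B(U)\setminus A_a$ are disjoint for different pieces, so Lemma \ref{few} gives
\[
\sum_U|X_U|\leq |X|+24j^2|X|+j(24j+2)|X|\leq 51j^2|X|.
\]
The union of all the sets $X_U\cup Y_U$ clears the colouring of $G$. Its size is at most $51j^2(c_{j-1}+1)|X|+24j^2|X|\leq c_j|X|$.
$\blacksquare$

\subsection{GHW and FHW computation}

{\bf Proof of Theorem \ref{main}.}
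Let $G$ be the Gaifman graph of $H$ and let $w=\lfloor kr\rfloor$. Use Proposition \ref{tools} to find a tree decomposition $(T,B)$ of $G$ with bags of size at most $w$. If there is none, return `NO', which is correct by (F3). By duplicating bags, arrange that $T$ is rooted, that every inner node has a left and a right child, and that each vertex $v$ has its own leaf $t_v$ with $v\in B_{t_v}$. Let $V_t$ be the set of vertices $v$ such that $t_v$ is a descendant of $t$.

Put $p=(c_w+1)w$ and $h=p+2^p$. We describe graphs on $V(H)$ by labellings of $T$, in the manner of NLC-width \cite{Wanke}. A \emph{labelling} gives each nonroot node $t$ a map $\varphi_t:[h]\to[h]$ and each inner node $t$ a relation $E_t\subseteq[h]^2$. A vertex $v$ has number $1$ at $t_v$. If it has number $i$ at $t$, it has number $\varphi_t(i)$ at the parent of $t$. Suppose that $t$ has left child $t'$ and right child $t''$. The labelling declares $u\in V_{t'}$ and $v\in V_{t''}$ adjacent if the number of $u$ at $t'$ and the number of $v$ at $t''$ form a pair of $E_t$.

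Call a labelling \emph{good} if its graph is chordal, contains $G$, and satisfies $f(K)\leq 2k-1$ for every clique $K$.

\begin{claim}\label{good}
If $H$ has $f$-width at most $k$, then a good labelling exists.
\end{claim}

{\bf Proof.}
By (F3) and Theorem \ref{structure}, $G$ has a $c_w$-tame decomposition of $f$-width at most $2k-1$. It suffices to describe its fill-in $G'$ by a labelling.

For a node $t$ of $T$, take the separator $B_t$, colour $V_t\setminus B_t$ red, and colour the other vertices outside $B_t$ blue. This is a colouring of $G$. A clearing set together with $B_t$ covers all edges of $G'$ that leave $V_t$, and has at most $p$ vertices. Group the vertices of $V_t$ by their $G'$-neighbourhoods outside $V_t$. There are at most $p+2^p$ classes, since the neighbourhood of a vertex outside the cover is a subset of the cover.

Number the classes at each node, starting from $1$. The class of a vertex at a node determines its class at the parent. The classes of $u\in V_{t'}$ and $v\in V_{t''}$ at two siblings determine whether they are adjacent in $G'$. This defines the maps $\varphi_t$ and the relations $E_t$.
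$\square$

\medskip
Form the structure with universe $V(H)\cup E(H)\cup V(T)$ that records the three sorts, incidence, the two child relations, and the pairs $(v,t_v)$. Its treewidth is at most $w+1$. To see this, add $t$ and its parent to each $B_t$, and attach a leaf bag for each hyperedge, containing the hyperedge and its vertices.

A labelling is a bounded tuple of subsets of $V(T)$. Its adjacency relation is \textsc{mso} definable, by quantifying over the numbers along the two paths from the leaves. A graph is chordal exactly when each nonempty induced subgraph has a vertex whose neighbours form a clique, which is an \textsc{mso} condition. By (F3), $f(K)\leq 2k-1$ implies $|K|\leq 2kr$. Moreover, $f(K)$ depends only on which subsets of $K$ lie in a hyperedge. So $f(K)\leq 2k-1$ is expressed by a finite disjunction, computable from $k$ and $r$. Thus goodness is expressed by an \textsc{mso} formula whose size is bounded in terms of $\lceil k\rceil$ and $r$.

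Search for a good labelling by Proposition \ref{tools}. If there is none, return `NO', which is correct by Claim \ref{good}. Otherwise its graph is chordal with cliques of size at most $2kr$, so it has at most $2kr|V(H)|$ edges. List them by Proposition \ref{tools}, and return a decomposition of this graph into maximal cliques. It is a tree decomposition of $H$ of $f$-width at most $2k-1$. Every step takes linear time for fixed $\lceil k\rceil$ and $r$.
$\blacksquare$

\section{Hardness of ratios below two}

The first subsection derives Theorem \ref{lower} from two reductions. They are proved in the next two subsections.

\subsection{The framework}

\begin{definition}
An \emph{alignment instance} consists of words $w_1,\dots,w_K\in\Sigma^n$ and relations $R_1,\dots,R_T\subseteq\Sigma^K$. A \emph{schedule} consists of nondecreasing maps $p_1,\dots,p_K:[T]\to[n]$. At step $t$ it \emph{reads} the tuple $(w_j[p_j(t)])_{j\in[K]}$. The instance is \emph{solvable} if some schedule reads a tuple of $R_t$ at every step $t$. It is \emph{$a$-far} if every schedule has a step $t$ at which the tuple read agrees with each tuple of $R_t$ in fewer than $a$ coordinates.
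\end{definition}

\begin{theorem}\label{towidth}
Fix $m\geq 2$, $a\geq 1$, $K=ma$ and an alphabet $\Sigma$. There are a constant $r$ and an algorithm that, in time $O((nT)^{O(m)})$, turns an alignment instance into a hypergraph $H$ of rank at most $r$. If the instance is solvable, then $ghw(H)\leq mK+1$. If it is $a$-far, then $fhw(H)\geq 2mK-2K-1$.
\end{theorem}

\begin{theorem}\label{toalign}
Fix $K\geq a\geq 1$. There are an alphabet $\Sigma$ and an algorithm that, for large $N$, turns a shallow circuit with $N$ inputs into an alignment instance with $K$ words over $\Sigma$. The runtime is $2^{O(N/a)+o(N)}$. The instance is solvable if the circuit is satisfiable, and $a$-far otherwise.
\end{theorem}

In both theorems, the constant in the $O(\cdot)$ in the exponent is absolute.

\medskip
{\bf Proof of Theorem \ref{lower}.}
Choose $m\geq 2$ with $5/(m+1)<\varepsilon$, and let $K=ma$. Then
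\[
\frac{2mK-2K-1}{mK+1}\geq\frac{2m-3}{m+1}>2-\varepsilon.
\]
Compose the two reductions and run the assumed algorithm with $k=mK+1$. For fixed $a$, both $k$ and the rank are constants. So satisfiability is decided in time $2^{O(mN/a)+o(N)}$, where the constant in $O(\cdot)$ does not depend on $a$. Choose $a$ large enough.
$\blacksquare$

\subsection{Proof of Theorem \ref{towidth}}

By inserting extra steps, we may assume that $T$ is odd and that $R_t=\Sigma^K$ for all odd $t$. This preserves both solvability and being $a$-far.

We first define a graph $\Gamma$. It has $\kappa=mK$ \emph{slots} $(i,j)\in[m]\times[K]$, and $i$ is the \emph{level} of the slot. The slot $(i,j)$ is a path on vertices $(\alpha,p)\in[T]^{i-1}\times[n]$, in lexicographic order. Such a vertex has \emph{address} $\alpha$, \emph{letter} $w_j[p]$ and \emph{type} $(R_{\alpha_1},\dots,R_{\alpha_{i-1}},w_j[p])$. For $i\in[m]$ and $\alpha\in[T]^{i-1}$, let $S_\alpha$ contain, from each slot of level at least $i$, the first vertex whose address starts with $\alpha$. Define $E_\alpha$ in the same way with the last such vertices. Turn all the sets $S_\alpha$ and $E_\alpha$ into cliques.

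A \emph{profile} assigns to each slot of level $i$ a list of $i-1$ subsets of $\Sigma^K$ followed by a letter. It is \emph{consistent} if, for all $h<i$, the $K$ letters at level $h$ form a tuple in the $h$th relation of every slot of level $i$. The set $\mathcal G$ of consistent profiles depends only on $m,K,\Sigma$. A \emph{transversal} consists of one vertex from each slot. Its types form a profile.

\begin{lemma}\label{sweep}
If the instance is solvable, then there is a sequence of transversals with consistent profiles that leads from $S_\emptyset$ to $E_\emptyset$. Each move advances one slot by one vertex, and every $S_\alpha$ and $E_\alpha$ lies in a transversal of the sequence.
\end{lemma}

{\bf Proof.}
Fix a schedule that solves the instance. For $\alpha\in[T]^{i-1}$ we define a procedure $Sweep(\alpha)$, which moves the levels at least $i$ from $S_\alpha$ to $E_\alpha$. It assumes that each level $h<i$ stands at address $(\alpha_1,\dots,\alpha_{h-1})$ with letters forming a tuple of $R_{\alpha_h}$. If $i=m$, move the slots of level $m$ in any order. If $i<m$, do the following for $t=1,\dots,T$.
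\begin{enumerate}
\item If $t$ is odd, advance each slot $(i,j)$ to $(\alpha,p_j(t+1))$, or to $(\alpha,n)$ if $t=T$.
\item Run $Sweep(\alpha t)$.
\item If $t<T$, advance the slots of the levels above $i$ from $E_{\alpha t}$ to $S_{\alpha(t+1)}$.
\end{enumerate}
The relations imposed on levels $h<i$ are always $R_{\alpha_h}$, and they hold by assumption. During steps 1 and 3, the relations imposed on levels above $i$ are $R_1$ or $R_T$, which are trivial. The relation imposed on level $i$ is trivial during step 1. During steps 2 and 3 it is $R_t$ or $R_{t+1}$, and each of these that occurs is either trivial or satisfied by the schedule. So $Sweep(\emptyset)$ gives the required sequence.
$\blacksquare$

\begin{lemma}\label{badbag}
If the instance is $a$-far, then for every tree decomposition of $\Gamma$ there are a bag $Y$ and a transversal $(v_\sigma)$ with the following properties.
\begin{enumerate}
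\item For each slot $\sigma$, $Y$ contains $v_\sigma$ or two distinct vertices of $\sigma$.
\item The profile of $(v_\sigma)$ agrees with each consistent profile in at most $2K$ slots.
\end{enumerate}
\end{lemma}

{\bf Proof.}
Let $x_0,\dots,x_L$ be a path in the decomposition tree from a bag containing $S_\emptyset$ to a bag containing $E_\emptyset$. The \emph{index} of a node is the subscript of the closest node of this path. For a vertex $v$, let $lo(v)$ be the least index of a node containing $v$ or a later vertex of its slot. Let $hi(v)$ be the greatest index of a node containing $v$ or an earlier vertex of its slot. Both functions are nondecreasing along a slot. Call $v$ \emph{active} at $\tau$ if $lo(v)\leq\tau\leq hi(v)$. Every clique lies in a bag, so its vertices are active at a common index.

Suppose that $v$ is active at $\tau$. The part of its slot that ends at $v$ is connected, and it meets the bag of $x_0$ and a bag of index at least $\tau$. So it meets the bag of $x_\tau$. Symmetrically, so does the part that starts at $v$. Thus the first property holds for any transversal that is active at $\tau$, with $Y$ the bag of $x_\tau$.

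We prove the following statement by descending induction on $i$. Let $\alpha\in[T]^{i-1}$ and $\tau_0\leq\tau_1$, with $S_\alpha$ active at $\tau_0$ and $E_\alpha$ active at $\tau_1$. Then there are $\tau\in[\tau_0,\tau_1]$, an extension $\beta\in[T]^{m-1}$ of $\alpha$, and a vertex from each slot of level at least $i$, such that:
\begin{itemize}
\item the chosen vertices of level $h$ have address $(\beta_1,\dots,\beta_{h-1})$ and are active at $\tau$;
\item for $i\leq h<m$, their letters agree with each tuple of $R_{\beta_h}$ in fewer than $a$ coordinates.
\end{itemize}

For $\tau\in[\tau_0,\tau_1]$, let $u_j(\tau)$ be the last vertex of slot $(i,j)$ that has address $\alpha$ and $lo\leq\tau$. It moves only forward as $\tau$ grows. It is active at $\tau$, because either it lies in $E_\alpha$ or it is adjacent to a successor with $lo>\tau$. This settles the case $i=m$.

Let $i<m$. To each clique $J$ in the list $S_{\alpha1},E_{\alpha1},\dots,S_{\alpha T},E_{\alpha T}$, assign the index $\max(\tau_0,\max_{v\in J}lo(v))$. By monotonicity of $lo$, these indices are nondecreasing and at most $\tau_1$. Each $J$ is active at its index, since each $v\in J$ has $hi(v)\geq\tau_0$ and the vertices of $J$ are active at a common index. Applying the induction hypothesis to $\alpha1,\dots,\alpha T$ gives indices $\tau^1\leq\dots\leq\tau^T$. The vertices $u_j(\tau^t)$ define a schedule. Take a step $t$ that witnesses that the instance is $a$-far, and add the vertices $u_j(\tau^t)$ to those chosen for $\alpha t$. This completes the induction.

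Apply the statement to $\alpha=\emptyset$, $\tau_0=0$ and $\tau_1=L$. Let $g$ be a consistent profile, and let $i$ be the largest level at which it agrees with the resulting transversal in some slot. For each $h<i$, consistency puts the letters of $g$ at level $h$ in $R_{\beta_h}$. So fewer than $a$ slots of level $h$ agree. The total agreement is at most $K+(m-1)a\leq 2K$.
$\blacksquare$

\medskip
We now define $H$, using a partition system in the style of Feige \cite{Feige}. Let $X$ be the set of all maps from $\mathcal G$ to the slots, and let $M=8\kappa^2$. Put $V(H)=(V(\Gamma)\cup X)\times[M]$. There are two kinds of hyperedges.
\begin{itemize}
\item For each vertex $v$ of a slot $\sigma$ and each $g\in\mathcal G$ such that $g(\sigma)$ is the type of $v$, there is a \emph{big} edge $e_{v,g}=(\{v\}\cup\{x\in X:x(g)=\sigma\})\times[M]$.
\item Two distinct vertices $(u,c)$ and $(v,c')$ form a \emph{small} edge if $u=v$, or $uv\in E(\Gamma)$, or one of $u,v$ lies in $X$.
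\end{itemize}
The rank is at most $M(1+|X|)$, a constant. The construction takes the stated time.

Suppose that the instance is solvable. For each two consecutive transversals of Lemma \ref{sweep}, with union $Y$, form the bag $(X\cup Y)\times[M]$. These bags form a path decomposition of $H$. If the first transversal has profile $g$, its $\kappa$ edges $e_{v,g}$ cover it and all of $X\times[M]$. One more big edge covers the rest of the bag. So $ghw(H)\leq\kappa+1$.

Suppose that the instance is $a$-far, and take any tree decomposition of $H$. Keep the subtree of nodes whose bags contain the clique $X\times[M]$. Replace each of these bags by the set of $v\in V(\Gamma)$ such that it contains $\{v\}\times[M]$. This is a tree decomposition of $\Gamma$, because $(X\cup\{u,v\})\times[M]$ is a clique for each $uv\in E(\Gamma)$. Take $Y$ and $(v_\sigma)$ from Lemma \ref{badbag}, and consider a fractional cover of $(X\cup Y)\times[M]$. We may assume that its weight is at most $2\kappa$.

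For $u\in X\cup Y$, the small edges give the $M$ copies of $u$ total weight at most $4\kappa$. So the big edges give some copy, and hence every copy, weight at least $1-1/(2\kappa)$. Discard the small edges and divide all weights by $1-1/(2\kappa)$.

Let $z_{\sigma,g}$ be the total weight of the edges $e_{v,g}$ with $v$ in slot $\sigma$. Consider the element $x\in X$ that maps each $g$ to a slot minimizing $z_{\sigma,g}$. It is covered, so $\sum_g\min_\sigma z_{\sigma,g}\geq 1$. Hence there is a probability distribution $\lambda$ on $\mathcal G$ with $\lambda_g\leq z_{\sigma,g}$ for all $\sigma$ and $g$. For each slot $\sigma$,
\[
\sum_g z_{\sigma,g}\geq 2-\Pr_{g\sim\lambda}[\,g(\sigma)\text{ is the type of }v_\sigma\,].
\]
Indeed, if $Y$ contains two vertices of $\sigma$, the left side is at least $2$. Otherwise $v_\sigma\in Y$. Then the profiles that agree with $v_\sigma$ contribute at least $1$, and each other $g$ contributes at least $\lambda_g$.

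Summing over the slots gives weight at least $2\kappa-2K$. So the original cover has weight at least $(1-1/(2\kappa))(2\kappa-2K)\geq 2\kappa-2K-1$.
$\blacksquare$

\subsection{Proof of Theorem \ref{toalign}}

We use the sum-check protocol \cite{LFKN} in the following form. Let $\Phi$ be a polynomial over $\mathbb F_q$ in $s$ variables, of degree at most $d$ in each. In $s$ rounds, the prover sends $d+1$ field elements per round and receives one random element. This reduces a claim $\sum_{y\in\{0,1\}^s}\Phi(y)=v$ to a claim $\Phi(y^*)=v'$, where $y^*$ is the vector of random elements. For fixed random elements, the value $v'$ and the checks of the verifier are affine in $v$ and the messages. For a true claim, the honest prover passes all checks and ends with a true claim. For a false claim, this happens with probability at most $sd/q$.

The next lemma combines the layer-by-layer protocol of \cite{GKR} with the tensor test of \cite{ALMSS}.

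\begin{lemma}\label{protocol}
Fix $\nu\geq 1$. For a shallow circuit with $N$ inputs, $N$ large, there are a prime $q=\Theta(N^{0.45})$ and a protocol with $\ell=O(N^{0.4})$ rounds and the following properties.
\begin{enumerate}
\item In round $i$, the prover sends $\pi_i\in\mathbb F_q^{n_i}$ and receives a uniformly random $\omega_i\in\Omega_i$. We have $\sum_i n_i=O(N/\log N)$, with an absolute constant, and $\prod_i|\Omega_i|=2^{o(N)}$.
\item The coins $\omega=(\omega_i)$ determine affine forms $\lambda_0,\dots,\lambda_\nu$ in $\pi=(\pi_i)$, computable in time $2^{o(N)}$. The verifier accepts if $\lambda_0(\pi)=0$ and $\lambda_1(\pi),\dots,\lambda_\nu(\pi)\in\{0,1\}$.
\item If the circuit is satisfiable, some prover is always accepted. Otherwise every prover is accepted with probability at most $(3/4)^\nu+o(1)$.
\end{enumerate}
\end{lemma}

{\bf Proof.}
Unfold the circuit into a complete binary NAND tree of depth $D\leq 2N^{1/5}$ with variables at the leaves. Let $h$ be a power of two with $N^{1/5}\leq h<2N^{1/5}$. Pack the variables into groups of $\log_2h$ bits, indexed by $y\in\{0,1\}^s$, where $2^s=O(N/\log N)$.

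The first message is a vector $x=(x_y)$ over $\mathbb F_q$. Call it \emph{valid} if all its entries lie in $\{0,\dots,h-1\}$; then it encodes an assignment. Give each leaf the value $P(x_y)$, where $y$ is the group of its variable and $P$ is the polynomial of degree less than $h$ that extracts the relevant bit on $\{0,\dots,h-1\}$. Evaluate NAND as $1-uv$. Let $V_i$ be the multilinear extension of the values at depth $i$, and let $\tilde x$ be that of $x$. Put $eq(z,y)=\prod_t(z_ty_t+(1-z_t)(1-y_t))$. Then
\[
V_i(z)=\sum_{y\in\{0,1\}^i}eq(z,y)\bigl(1-V_{i+1}(y,0)V_{i+1}(y,1)\bigr).
\]

\emph{The layers.} Start with the claim $V_0=1$. Given a claim $V_i(z)=v$ with $i<D$, apply sum-check to the displayed sum, ending at $y^*$ with value $v'$. The prover sends $\alpha$ and $\beta$, honestly $V_{i+1}(y^*,0)$ and $V_{i+1}(y^*,1)$. The verifier checks $v'=eq(z,y^*)(1-\alpha\beta)$ and draws $\gamma\in\mathbb F_q$. The next claim is $V_{i+1}(y^*,\gamma)=(1-\gamma)\alpha+\gamma\beta$. Over all layers, a false claim turns into a true one without a failed check with probability $O(D^2/q)$.

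\emph{The input.} The claim about $V_D$ has the form $\sum_yP_y(x_y)=v$, with known polynomials $P_y$ of degree less than $h$. Draw $\gamma\in\mathbb F_q$ and $z\in\mathbb F_q^s$, and add $\gamma\,eq(z,y)\prod_{c=0}^{h-1}(\xi-c)$ to each $P_y(\xi)$. For valid $x$ this does not change the sum. For invalid $x$, the modified claim is true with probability at most $(s+1)/q$.

Apply sum-check to $\Phi(y)=\sum_{y'\in\{0,1\}^s}eq(y,y')P_{y'}(\tilde x(y))$, which has degree at most $h+1$ in each variable. At the final point $y^*$, the prover sends $\alpha_1,\dots,\alpha_h$. The verifier checks $\alpha_1=\tilde x(y^*)$ and $\alpha_{t+1}=\alpha_1\alpha_t$ for $t<h$. It then checks the final claim, which is affine in these powers. If the circuit is unsatisfiable, all checks so far hold with probability $O((D^2+sh)/q)=o(1)$.

\emph{Removing products.} Let $\mu$ be the vector of all messages so far other than $x$. It has length $O(N^{0.4})$. There are $O(N^{0.4})$ checks, and their only nonlinear terms are products of two entries of $\mu$. The prover sends a matrix $Y$, honestly $\mu\mu^{\top}$, and these products are replaced by entries of $Y$. The verifier draws random vectors $b$ and $b'$. The prover sends a vector $o$ indexed by $\xi\in\mathbb F_q^2$, honestly the unit vector at $(b^\top\mu,b'^\top\mu)$. We add the checks
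\[
\sum_\xi o_\xi=1,\quad \sum_\xi\xi_1o_\xi=b^\top\mu,\quad \sum_\xi\xi_2o_\xi=b'^\top\mu,\quad \sum_\xi\xi_1\xi_2o_\xi=b^\top Yb'.
\]
All checks are now affine equations. The last coins choose a random linear combination $\lambda_0$ of them and random sets $I_1,\dots,I_\nu\subseteq\mathbb F_q^2$. Put $\lambda_i=\sum_{\xi\in I_i}o_\xi$.

The honest prover is always accepted, and the size bounds follow from $q^2=O(N^{0.9})$. For soundness, if one of the affine equations fails, then $\lambda_0(\pi)=0$ with probability $1/q$. If $Y\neq\mu\mu^\top$, then $b^\top Yb'=(b^\top\mu)(b'^\top\mu)$ with probability at most $2/q$. So for an unsatisfiable circuit, outside an event of probability $o(1)$, acceptance requires $o$ to have sum $1$ without being a unit vector. Then $o$ has two nonzero entries $u$ and $v$. As $q$ is odd, the values $0,u,v,u+v$ include at least three distinct ones. So each $\lambda_i$ with $i\geq 1$ independently misses $\{0,1\}$ with probability at least $1/4$.
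$\blacksquare$

\medskip
We turn the protocol into an alignment instance. The messages will be encoded in the offsets between the positions in the words and the current step.

\paragraph{An approximate test.}
Add a random $\theta\in\mathbb F_q$ to the last coins. For a constant $W$, call $z\in\mathbb F_q$ \emph{small} if $\theta z$ is congruent to an integer of absolute value less than $aq/W$. A fixed nonzero $z$ is small with probability at most $2a/W+1/q$. The verifier \emph{loosely accepts} if $\lambda_0(\pi)$ is small and, for each $i\geq 1$, one of $\lambda_i(\pi)$ and $\lambda_i(\pi)-1$ is small. Fix $\nu$ and $W$, depending only on $K$, so that for an unsatisfiable circuit and large $N$ every prover is loosely accepted with probability at most $2^{-K}/4$.

\paragraph{Shares.}
Pad $\pi_i$ and split it into $a$ vectors $\pi_i^{(0)},\dots,\pi_i^{(a-1)}$ of length $d_i=\lceil n_i/a\rceil$. The \emph{share} of $j\in[K]$ is $y_{j,i}=\sum_t j^t\pi_i^{(t)}$. Since $q>K$, for each set $A\subseteq[K]$ of size $a$, interpolation is a linear map that recovers $\pi_i$ from the shares of $A$. We apply this map to arbitrary vectors as well, and call it \emph{decoding}. Below, $A$ always ranges over sets of size $a$.

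\paragraph{Steps and positions.}
Put $d=\sum_id_i$, $M=qd$ and $C=12K\ell$. The steps are the sequences
\[
(s_1,c_1,\omega_1,\dots,s_\ell,c_\ell,\omega_\ell),\qquad s_i\in[M]^{d_i},\ c_i\in[C],\ \omega_i\in\Omega_i,
\]
in lexicographic order. The positions of each word are defined in the same way, with $u_i\in[M+q]^{d_i}$ in place of $s_i$. The \emph{label} of a step or a position is its sequence $\omega$. The number $T$ of steps is $2^{O(N/a)+o(N)}$, since $d\leq O(N/(a\log N))+\ell$ and $\log M=O(\log N)$. The number $n$ of positions is $(1+q/M)^dT\leq 3T$.

\paragraph{Letters and relations.}
Consider a step with $s=(s_i)$ and label $\omega$. Suppose that word $j$ stands at a position whose vectors $u_i$ form $u^j$. Let $\pi_A$ be obtained by decoding $(u^j-s)_{j\in A}$ modulo $q$ in every round. Then
\[
\lambda_i(\pi_A)=\lambda_{i,A}(s)+\sum_{j\in A}\lambda_{i,A,j}(u^j),
\]
where the affine forms $\lambda_{i,A}$ and the linear forms $\lambda_{i,A,j}$ depend only on $\omega$.

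Divide the residues $z\in\{0,\dots,q-1\}$ into $W$ intervals according to $\lfloor Wz/q\rfloor$. At a position with vectors $u$, the letter of $w_j$ lists, for all $A\ni j$ and $0\leq i\leq\nu$, the number of the interval containing $\theta\lambda_{i,A,j}(u)$. Here $\theta$ and the forms are taken from the label of the position. The alphabet has constant size.

A tuple of letters belongs to the relation of the step if the following holds for all $A$ and $i$, with $\theta$ and the forms taken from the label of the step. One can choose a residue from each of the intervals named by the letters $j\in A$ so that their sum plus $\theta\lambda_{i,A}(s)$ is $0$ if $i=0$, and is $0$ or $\theta$ if $i\geq 1$. Residues in one interval differ by less than $q/W$. Therefore:
\begin{itemize}
\item[($*$)] if the positions of the words in $A$ have the label of the step, and their letters agree with a tuple of its relation, then $\pi_A$ is loosely accepted with the coins of the step.
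\end{itemize}

Suppose that the circuit is satisfiable. At each step, put word $j$ at the position $(s_i+y_{j,i},c_i,\omega_i)_i$, where the honest shares are read as integers in $\{0,\dots,q-1\}$. The share $y_{j,i}$ depends only on $\omega_1,\dots,\omega_{i-1}$. So this map is strictly increasing in the lexicographic order. It preserves labels and satisfies every relation.

Call a step of a schedule \emph{rejecting} if no $\pi_A$ is loosely accepted with the coins of the step.

\begin{claim}\label{half}
If the circuit is unsatisfiable, then at least half of the steps of any schedule are rejecting.
\end{claim}

{\bf Proof.}
Let $T_i$ be the number of step prefixes that end with $s_i$. At most $3T_i$ position prefixes end with $u_i$, so each word changes its $u_i$ at most $3T_i$ times. The step prefixes that end with $c_i$ divide the steps into $CT_i$ intervals of equal length. Hence, except for a fraction $3K\ell/C=1/4$ of the steps, the following holds for all $i$: every word has the same $u_i$ as at the first step with the same prefix ending with $c_i$.

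Fix $A$ and all the $s_i$ and $c_i$. Define a prover as follows. In round $i$ it looks at the first step with prefix $(s_1,c_1,\omega_1,\dots,s_i,c_i)$, and sends the decoding of $(u^j_i-s_i)_{j\in A}$ at that step. This uses only the earlier coins, so the prover is loosely accepted with probability at most $2^{-K}/4$. Average over the $s_i$ and $c_i$, and sum over $A$. This excludes at most another quarter of the steps. At every remaining step, each $\pi_A$ is the transcript of the corresponding prover, so the step is rejecting.
$\square$

\paragraph{Enforcing the labels.}
It remains to ensure the assumption on labels in ($*$). We use a variant of the greedy insertion and deletion codes of \cite{SZ}. Take $L=o(N)$ such that there are at most $2^L$ labels, and an alphabet $\Delta$ of size $64^{8K}$. Call $(e,e')\in\Delta^L\times\Delta^L$ \emph{close} if, for some nondecreasing $\varphi:[L]\to[L]$, the equality $e[i]=e'[\varphi(i)]$ holds for at least $L/(8K)$ indices $i$.

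There are at most $4^L$ maps $\varphi$ and $2^L$ sets of indices. So for fixed $e'$, a random $e$ gives a close pair with probability at most $8^L64^{-L}=8^{-L}$. The graph joining distinct words that are close in either order thus has average degree at most $2\cdot8^{-L}|\Delta|^L$. The minimum degree greedy algorithm finds an independent set of size at least $8^L/3\geq 2^L$, in time $2^{O(L)}$. Assign distinct words $e_\omega$ of this set to the labels $\omega$.

The final instance has steps $(t,i)\in[T]\times[L]$ and positions $(p,i)\in[n]\times[L]$, in lexicographic order. The letter of word $j$ at $(p,i)$ is $(w_j[p],e_\omega[i])$, where $\omega$ is the label of $p$. The relation at $(t,i)$ requires the first components to form a tuple of $R_t$, and all second components to equal $e_\omega[i]$, where $\omega$ is the label of $t$. The construction takes time $2^{O(N/a)+o(N)}$. If the circuit is satisfiable, the honest schedule extends by $(t,i)\mapsto(p_j(t),i)$, so the instance is solvable.

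Suppose that the circuit is unsatisfiable, and take a schedule of the final instance. For each fixed $i$, the steps $(t,i)$ give a schedule of the previous instance. By Claim \ref{half}, at least $TL/2$ steps are rejecting in this sense.

Say that a word has a \emph{false match} at $(t,i)$ if it stands at some $(p,i')$ such that $p$ and $t$ have different labels, but its second component is the required one. By monotonicity, each word visits at most $T+n\leq 4T$ pairs $(t,p)$. For each such pair, the map $i\mapsto i'$ extends to a nondecreasing map on $[L]$, so the pair yields fewer than $L/(8K)$ false matches. In total there are fewer than $TL/2$ false matches. Hence some rejecting step has none.

If the tuple read at this step agreed with a tuple of its relation on a set $A$ of $a$ coordinates, the words in $A$ would have the correct label. Then ($*$) would contradict the fact that the step is rejecting. So the instance is $a$-far.
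$\blacksquare$

\section{Conclusion}

With the width and the rank as parameters, both \textsc{ghw} and \textsc{fhw} have an \textsc{fpt} approximation with ratio $2$. No smaller constant ratio is possible unless satisfiability of shallow circuits can be decided in time $O(2^{\delta N})$ for every $\delta>0$. We see two directions for further work.

The first concerns the runtime. The function $g$ in Theorem \ref{main} comes from \textsc{mso} evaluation and is very large. In this respect the ratio $4$ algorithm of \cite{Kenig} is better.

\begin{question}
Can width $2k-1$ be attained in time $2^{(kr)^{O(1)}}\cdot(|V(H)|+|E(H)|)^{O(1)}$?
\end{question}

The second concerns the assumption behind the lower bound. Theorem \ref{towidth} is unconditional, so it would suffice to prove W[1]-hardness of the gap version of the alignment problem.

\begin{question}
Does $\mathrm{FPT}\neq\mathrm{W}[1]$ already exclude every ratio below $2$?
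\end{question}

\end{document}
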